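# Optimal Quantum Estimation of All Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A Shapley explanation of a model has one value per feature, while the quantum speedup of Burge, Barbeau and Garcia-Alfaro produces one value at a time. We determine, up to a universal constant, how many quantum queries are needed to estimate any $k$ Shapley values of a bounded game to accuracy $\epsilon$. For a full explanation, $O(\epsilon^{-1}\log(1/\epsilon)\log\log(1/\epsilon))$ queries suffice, whatever the number of players. When there are many players, both logarithmic factors are necessary, even for games with values in $\{0,1\}$.

## 1 Introduction

Automated decisions are increasingly expected to come with reasons. For a black-box model, a common answer is an additive explanation, which divides the output among the input features. The usual rule of division is the Shapley value of cooperative game theory [1, 2]. Each feature is a player, and the model assigns a value to each coalition of players.

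There are exponentially many coalitions, so Shapley values are normally estimated by sampling [3]. For a game of bounded range, accuracy $\epsilon$ costs $O(\epsilon^{-2})$ evaluations. Burge, Barbeau and Garcia-Alfaro [4] reduced this to $O(\epsilon^{-1})$ quantum queries for one player.

An explanation requires all $n$ players. Repeating their algorithm costs $\tilde O(n/\epsilon)$ queries, and multivariate quantum mean estimation [5] gives $\tilde O(\sqrt n/\epsilon)$. Classical samples can be shared among players, for a total of $O(\epsilon^{-2}\log n)$. These quantum methods therefore lose their advantage on large models.

We show that the advantage survives for every $n$, and we find its precise order. With $L=\ln(1/\epsilon)$, the query complexity of estimating $k$ Shapley values is

$$
\Theta\!\left(\frac1\epsilon\,\min\Big\{\sqrt k,\ \ L\ln\ln\big(16+k/L^2\big),\ \ L\ln L\Big\}\right).
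$$

The case $k=1$ is the worst-case bound of [4]. The case $k=n$ gives a full explanation at a cost bounded independently of $n$. The lower bound shows that a full explanation cannot be had for the $O(1/\epsilon)$ cost of a single value.

Section 2 fixes the model, and Section 3 recalls the sampling baseline. Sections 4, 5 and 6 give one algorithm for each term of the minimum. Section 7 proves the matching lower bound and states the main theorem. Section 8 discusses earlier work, and Section 9 concludes. Four technical lemmas are proved in the appendices.

## 2 Background

Table 1 collects the notation. Throughout, $0<\epsilon\le1/16$, and implied constants are universal unless stated otherwise.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $n$, $k$ | Number of players, and number of values requested |
| $\epsilon$, $L$ | Accuracy, and $L=\ln(1/\epsilon)$ |
| $V$, $f$ | A game and its multilinear extension |
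| $\Phi$ | The vector of Shapley values |
| $\mathbb E_p$ | Expectation when players join independently with probability $p$ |
| $\sigma$ | $\sqrt{p(1-p)}$ |

**Definition 1 (Game and Shapley value).** A *game* is a function $V:\{0,1\}^n\to[-1,1]$, with strings identified with coalitions. The Shapley value of player $i$ is

$$
\Phi_i=\sum_{S\not\ni i}\frac{V(S\cup\{i\})-V(S)}{n\binom{n-1}{|S|}} .
$$

A game whose range has width $\Delta V$ takes this form after shifting and scaling, which replaces $\epsilon$ by $2\epsilon/\Delta V$. Our algorithms do not need $V(\emptyset)=0$, and our hard instances satisfy it.

**Definition 2 (Query complexity).** Let $\mathrm{Rot}(v)$ be the real rotation taking $|0\rangle$ to $\sqrt{(1-v)/2}\,|0\rangle+\sqrt{(1+v)/2}\,|1\rangle$. As in [4], the game is encoded in a utility qubit by

$$
U_V=\sum_x|x\rangle\langle x|\otimes \mathrm{Rot}(V(x)).
$$

A *query* is a use of $U_V$ or $U_V^\dagger$, possibly controlled. Let $Q(n,k,\epsilon)$ be the least number of queries with which an algorithm can, for every game and with probability at least $2/3$, estimate all of $\Phi_1,\dots,\Phi_k$ to within $\epsilon$.

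The multilinear extension of $V$ is $f(q)=\sum_xV(x)\prod_iq_i^{x_i}(1-q_i)^{1-x_i}$. Write $f_S(p)$ for its mixed derivative in the variables of $S$ at $(p,\dots,p)$, and $\nabla f(p)$ for its gradient there. Owen's formula [6] and the $p$-biased Fourier expansion [7, Section 8.4] give

$$
\Phi=\int_0^1\nabla f(p)\,dp,\qquad
f_{\{i\}}(p)=\frac{\mathbb E_p[V(x)(x_i-p)]}{\sigma^2},\qquad
\sum_S\sigma^{2|S|}f_S(p)^2=\mathbb E_pV^2\le1. \tag{1}
$$

For $I\subseteq[0,1]$, put $\Phi^I=\int_I\nabla f(p)\,dp$.

**Definition 3 (Mass).** A *functional* is a map $u(V)=\sum_xu(x)V(x)$ with known real coefficients. Its *mass* is $\sum_x|u(x)|$, which equals the maximum of $|u(V)|$ over all games.

**Lemma 1.** *Let $m\ge1$ and $J=[e^{-2m},1-e^{-2m}]$. Every game satisfies $\|\Phi\|_2\le\pi$ and $\|\Phi-\Phi^J\|_2\le6e^{-m}$. Hence $\langle z,\Phi\rangle$ has mass at most $\pi\|z\|_2$, and $\langle z,\Phi-\Phi^J\rangle$ has mass at most $6e^{-m}\|z\|_2$.*

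*Proof.* By (1), $\|\nabla f(p)\|_2\le1/\sigma$. The integral of $1/\sigma$ over $[0,1]$ is $\pi$. Its integral outside $J$ is at most $2\int_0^{e^{-2m}}\sqrt{2/p}\,dp\le6e^{-m}$. ∎

## 3 Classical Estimation of a Full Explanation

Consider a binary image classifier whose players are the pixels. Its explanation is a heat map, which is the whole vector $\Phi$.

Draw $p$ with density $1/(\pi\sigma)$, and form $x$ by including each pixel with probability $p$. By (1), the variable $X_i=\pi V(x)(x_i-p)/\sigma$ has mean $\Phi_i$ and second moment at most $\pi^2$. One evaluation of $V$ yields every $X_i$, so a median of means gives the heat map from $O(\epsilon^{-2}\log n)$ evaluations. Applying [5] to the vector $X$ gives the bound $\tilde O(\sqrt n/\epsilon)$.

Classically, some dependence on $n$ is unavoidable. If the classifier copies one unknown pixel, the heat map identifies that pixel, and each evaluation reveals one bit.

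## 4 Quantum Algorithm for Several Shapley Values

We follow the plan of Jordan's gradient algorithm [8]. Each requested player receives a register holding an integer $z_i$, and we set $z_i=0$ for the other players. We apply the phase $e^{\mathrm i\langle z,\Phi\rangle}$ and read $\Phi$ in the Fourier basis. The registers start in the following window state.

**Lemma 2 (Window).** *There is a universal $C_0$ with the following property. For an integer $m\ge1$, put*

$$
s=\frac{C_0}\epsilon,\qquad K=\frac{4e}{\epsilon}\sum_{j=1}^m\frac1j,\qquad R=\frac{mK}2 .
$$

*There is a real, even unit vector $(\alpha_z)_{z\in\mathbb Z}$ such that $\psi(\theta)=\sum_z\alpha_ze^{\mathrm iz\theta}$ vanishes for $\epsilon\le|\theta|\le\pi$. If $z$ is drawn with probability $\alpha_z^2$, then*

$$
\mathbb Ez^2\le s^2,\qquad
\mathbb E\big[z^2\,1_{|z|>R}\big]\le s^2e^{-2m},\qquad
\mathbb E\big[z^4e^{4|z|/K}\,1_{|z|\le R}\big]\le s^4. \tag{2}
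$$

*Proof.* This is Appendix A. ∎

The phase has to be accurate only on average over $z$, and its cost is governed by mass.

**Lemma 3 (Phase).** *Let $(a_z)_{z\in\mathbb Z^k}$ be a real unit vector, and draw $z$ with probability $a_z^2$. Suppose that functionals $u_z$ have expected mass at most $M$, where $M\ge1$, and that every game satisfies*

$$
\|u_z(V)-\langle z,\Phi\rangle\|_{L^2}\le1/100. \tag{3}
$$

*Then $O(M)$ queries prepare, on finite registers, a state within distance $1/10$ of $\sum_za_ze^{\mathrm i\langle z,\Phi\rangle}|z\rangle$.*

*Proof.* Replace $u_z$ by zero when its mass exceeds $M'=10^4M$. This happens with probability at most $10^{-4}$, so $\sum_za_ze^{\mathrm iu_z(V)}|z\rangle$ is within $0.03$ of the target. Restricting $z$ to a large finite box and renormalizing adds at most $0.01$.

Controlled on $z$, prepare $\sum_x\sqrt{|u_z(x)|/M'}\,|x\rangle$ plus a flagged remainder. On the unflagged part, apply the sign of $u_z(x)$ and $-U_V^\dagger ZU_V$, where the Pauli matrix $Z$ acts on the utility qubit. On the remainder, flip an ancilla. Then undo the preparation. The block of this circuit with all ancillas zero is $H/M'$, where $H=\operatorname{diag}(u_z(V))$.

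Given such a block encoding, Hamiltonian simulation [9] implements $e^{\mathrm iH}$ to error $\delta$ with $O(M'+\log(1/\delta))$ uses. Take $\delta=0.01$. ∎

> **Quantum Algorithm for $k$ Shapley Values**
>
> **Input:** The oracle $U_V$, an integer $m$, and functionals $u_z$ satisfying (3) for $a=\alpha^{\otimes k}$.
>
> **Step 1:** Prepare the window of Lemma 2 in each of $k$ registers.
>
> **Step 2:** Apply the phase $e^{\mathrm iu_z(V)}$ as in Lemma 3.
>
> **Step 3:** Measure each register in the Fourier basis, and output the angles $\theta_1,\dots,\theta_k\in[-\pi,\pi]$.

Step 3 is the measurement that, on a state $\sum_zc_z|z\rangle$, returns $\theta$ with density $|\sum_zc_ze^{-\mathrm iz\theta}|^2/2\pi$. On a finite register, it is a discrete Fourier transform with a uniformly random offset.

On the ideal state, $\theta_i$ has density $\psi(\Phi_i-\theta_i)^2/2\pi$. Since $|\Phi_i|\le2<\pi-\epsilon$, all $k$ outputs are then within $\epsilon$ with certainty. The algorithm therefore succeeds with probability at least $9/10$.

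**Theorem 1.** $Q(n,k,\epsilon)=O(\sqrt k/\epsilon)$.

*Proof.* Take $m=1$ and $u_z(V)=\langle z,\Phi\rangle$. By Lemma 1 and (2), the expected mass is at most $\pi s\sqrt k$. ∎

## 5 Efficient Quantum Algorithm for Many Shapley Values

To remove the factor $\sqrt k$, we approximate $\langle z,\Phi\rangle$ by a functional of smaller mass. For $q\in[0,1]^n$, the value $f(q)$ has mass one. We move $q$ along a curve whose tangent at $(p,\dots,p)$ is parallel to $z$, and differentiate numerically. A rule of order $L/\ln(1/p)$ suffices, and the integral of $1/(p\ln(1/p))$ produces an iterated logarithm.

**Lemma 4 (Tilting).** *Let $z_1,\dots,z_n$ be independent, symmetric and finitely valued, with $\mathbb E[z_i^4e^{4|z_i|/K}]\le s^4$ for some $K,s>0$. Let $m\ge1$, $\Lambda\ge2m$ and $J=[e^{-2m},1-e^{-2m}]$. There are functionals $\tilde u_z$ of mass at most*

$$
M=O\big(\Lambda\,(K+s\ln(2m))\big)
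$$

*such that every game satisfies $\|\tilde u_z(V)-\langle z,\Phi^J\rangle\|_{L^2}\le Me^{-\Lambda}$.*

*Proof.* This is Appendix B. ∎

We use the lemma with the parameters of Lemma 2 and with $m=O(L)$. Taking $\Lambda$ to be a large enough constant multiple of $L$ then gives

$$
M=O\big(\epsilon^{-1}L\ln(2m)\big),\qquad Me^{-\Lambda}\le1/200. \tag{4}
$$

**Theorem 2.** *Fix $c>0$. If $k\le\epsilon^{-c}$, then $O_c\big(\epsilon^{-1}L\ln\ln(16+k/L^2)\big)$ queries estimate $k$ Shapley values to within $\epsilon$, with probability at least $9/10$.*

*Proof.* Take $m=\lceil\ln(16+k/L^2)\rceil$. Then $m=O_c(L)$ and $\sqrt k\,e^{-m}\le L$. Split $z=z'+z''$, where $z_i'=z_i1_{|z_i|\le R}$. By (2), Lemma 4 applies to $z'$. Set

$$
u_z(V)=\tilde u_{z'}(V)+\langle z',\Phi-\Phi^J\rangle+\langle z'',\Phi\rangle .
$$

Condition (3) follows from (4). By Lemma 1 and (2), the last two terms have total expected mass at most $(6+\pi)s\sqrt k\,e^{-m}=O(L/\epsilon)$. The first has mass $O_c(\epsilon^{-1}L\ln(2m))$. Now run the algorithm of Section 4. ∎

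## 6 Improved Quantum Algorithm for Any Number of Players

Since $\|\Phi\|_2\le\pi$, only $O(\epsilon^{-2})$ players have values larger than $\epsilon$ in magnitude. A different measurement finds a short list containing them. In the ideal state, it flags a player with probability $O(\Phi_i^2/\epsilon^2)$, so no union bound over all players is needed.

**Theorem 3.** $Q(n,n,\epsilon)=O(\epsilon^{-1}L\ln L)$ *for every $n$.*

*Proof.* Choose $m=O(L)$ such that $s^2e^{-2m}\le\epsilon/100$ and $12se^{-m}\le1/200$. Since $R\ge1$, (2) gives $\delta:=\Pr[|z|>R]\le\epsilon/100$. Let $\tilde\alpha$ be the normalized restriction of $\alpha$ to $|z|\le R$. It satisfies (2) with $2s$ in place of $s$.

Give all $n$ players the window $\tilde\alpha$, and use the functionals $\tilde u_z$ of Lemma 4. The coordinates of $z$ are independent and centered, so

$$
\|\langle z,\Phi-\Phi^J\rangle\|_{L^2}\le2s\,\|\Phi-\Phi^J\|_2\le12se^{-m}\le1/200 .
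$$

Together with (4), this proves (3). Lemma 3 therefore prepares the phased state with $O(\epsilon^{-1}L\ln L)$ queries.

Measure whether each register is still in the state $\tilde\alpha$, and flag the player if it is not. In the ideal state, player $i$ is flagged with probability $1-\varphi(\Phi_i)^2$, where $\varphi(t)=\sum_z\tilde\alpha_z^2\cos(zt)$.

First, $1-\varphi(t)^2\le2(1-\varphi(t))\le4s^2t^2$. The expected number of flags is thus at most $4\pi^2s^2$. With probability at least $0.99$, there are at most $400\pi^2s^2=O(\epsilon^{-2})$ flags.

Second, suppose $|\Phi_i|\ge2\epsilon$. Then $\psi$ is orthogonal to its translate by $\Phi_i$, which means that $\sum_z\alpha_z^2\cos(z\Phi_i)=0$. Hence $|\varphi(\Phi_i)|\le\delta/(1-\delta)\le2\delta$. There are at most $\pi^2/(4\epsilon^2)$ such players, so the probability of missing any of them is at most $\pi^2\delta^2/\epsilon^2<0.01$.

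On the actual state, the list is therefore short and complete with probability at least $0.88$. Abort if it is too long. Otherwise, apply Theorem 2 to the flagged players and output zero for the rest. This costs a further $O(\epsilon^{-1}L\ln L)$ queries. With probability at least $0.78$, every error is at most $2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

## 7 Optimality of the Algorithms

Fix $h\ge2$ with $2h\le k$, and pair player $i$ with player $h+i$. Define

$$
y_i=x_i-x_{h+i},\qquad D_i(V)=\Phi_i-\Phi_{h+i}\qquad(1\le i\le h).
$$

We first build bounded games for which $D$ is large in any prescribed sign pattern. We then show that their existence makes $D$ expensive to estimate.

**Lemma 5 (Test games).** *Let $\ell\ge\ln(9h)$ and*

$$
B=\sum_{1\le r\le h/2}\frac1r\min\Big\{\sqrt r,\ \frac{\ell}{\ln(9h/r)}\Big\}.
$$

*There are a number $\beta\ge B/(6h)$ and vectors $\phi(x)$, $\xi_b$ in some $\mathbb R^N$, for $x\in\{0,1\}^n$ and $b\in\{\pm1\}^h$, such that:*

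1. *$\phi(x)$ depends only on $y$, $\phi(0)=0$, $\|\phi(x)\|_2\le1$ and $\|\xi_b\|_2^2\le he^\ell$;*
2. *the function $g_b(x)=\langle\xi_b,\phi(x)\rangle$ satisfies $|g_b|\le1$ and $D(g_b)=\beta b$.*

*Proof.* This is Appendix C. ∎

**Lemma 6 (Uncertainty).** *In the setting of Lemma 5, suppose that a $T$-query algorithm outputs $\hat D$ with $\|\hat D-D(V)\|_1\le\eta h$, with probability at least $3/5$, on every game with $V(0)=0$. Then, for universal $c,C>0$,*

$$
T\ge c\,\beta h/\eta-Ch^{3/2}e^{\ell/2}.
$$

*Proof.* This is Appendix D. ∎

**Theorem 4 (Main theorem).** *For all $1\le k\le n$ and $0<\epsilon\le1/16$,*

$$
Q(n,k,\epsilon)=\Theta(\kappa/\epsilon),\qquad
\kappa=\min\Big\{\sqrt k,\ \ L\ln\ln\big(16+k/L^2\big),\ \ L\ln L\Big\}.
$$

*Proof.* If $k\le\epsilon^{-3}$, Theorems 1, 2 and 3 give the three upper bounds. If $k>\epsilon^{-3}$, the second term of $\kappa$ exceeds the third, so Theorems 1 and 3 suffice.

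For the lower bound, we allow error $6\epsilon$ and success probability $3/5$. The games $V=\pm8\epsilon x_1$ have $\Phi_1=\pm8\epsilon$, and their oracles differ by $O(\epsilon)$ in norm. The hybrid argument [10] gives $T=\Omega(1/\epsilon)$. This settles the cases where $k\le3$ or $\epsilon$ exceeds a small constant, since then $\kappa=O(1)$.

In the other cases, take

$$
\ell=L/4,\qquad h=\min\{\lfloor k/2\rfloor,\lfloor e^\ell/9\rfloor\}\ge2,\qquad \eta=12\epsilon .
$$

We have $h^{3/2}e^{\ell/2}\le e^{2\ell}=\epsilon^{-1/2}$. The term $r=1$ shows that $B\ge1$. For small $\epsilon$, Lemmas 5 and 6 therefore give $T=\Omega(B/\epsilon)$.

It remains to estimate $B$. The terms with $h/4\le r\le h/2$ contribute $\Omega(\min\{\sqrt h,\ell\})$. Each dyadic block $h2^{-j-1}<r\le h2^{-j}$ that has $j\ge1$ and lies above $\ell^2$ contributes $\Omega(\ell/j)$. When $h/\ell^2$ exceeds a large constant, these blocks sum to $\Omega(\ell\ln\ln(h/\ell^2))$. In all cases,

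$$
B=\Omega\big(\min\{\sqrt h,\ L\ln\ln(16+h/L^2)\}\big).
$$

If $h=\lfloor k/2\rfloor$, this is $\Omega(\kappa)$. Otherwise $h=\Theta(\epsilon^{-1/4})$, and it is $\Omega(L\ln L)$, which is again $\Omega(\kappa)$. ∎

**Table 2. Queries needed to estimate all $n$ Shapley values to within $\epsilon$**

| Method | Queries |
|---|---|
| Classical shared samples | $O(\epsilon^{-2}\log n)$ |
| Algorithm of [4], repeated | $\tilde O(n/\epsilon)$ |
| Multivariate mean estimation [5] | $\tilde O(\sqrt n/\epsilon)$ |
| Theorem 4, every $n$ | $O(\epsilon^{-1}\log(1/\epsilon)\log\log(1/\epsilon))$ |
| Theorem 4, $n\ge1/\epsilon$ | $\Omega(\epsilon^{-1}\log(1/\epsilon)\log\log(1/\epsilon))$ |

The lower bound persists under a weaker accuracy requirement, and under exact access to a binary classifier.

**Corollary 1.** *The bound $\Omega(\kappa/\epsilon)$ also holds in each of the following settings.*

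1. *The algorithm only guarantees $\mathbb E|\hat\Phi_i-\Phi_i|\le\epsilon$ for each $i\le k$.*
2. *There are $n\ge\epsilon^{-3}$ players, the game takes values in $\{0,1\}$, and it is given by the bit oracle $|x,b\rangle\mapsto|x,b\oplus V(x)\rangle$.*

*Proof.* The preceding proof only requires that, with probability $3/5$, the mean error be at most $6\epsilon$ on a fixed set of at most $\epsilon^{-1/4}$ players. In the first setting, this follows from Markov's inequality.

In the second setting, we may assume that $\epsilon$ is small, since one query is always necessary. Given a real-valued game $V$, let $V'(0)=0$, and let the other $V'(x)$ be independent bits with means $(1+V(x))/2$.

We simulate the bit oracle of $V'$ as in [11]. Keep one qubit for each $x\ne0$, initially $|0\rangle$. On query $x$, apply $\mathrm{Rot}(V(x))$ to that qubit, add it to the answer bit, and undo the rotation. Conjugating by $\bigotimes_x\mathrm{Rot}(V(x))$ shows that this reproduces exactly the output distribution on a random $V'$. Each simulated query costs two queries to $U_V$.

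The coefficients of $\Phi_i$ have magnitude at most $1/n$ and total magnitude $2$. Thus $\Phi_i(V')$ has variance at most $1/(2n)$, and its mean is within $1/n$ of $\Phi_i(V)/2$. By Chebyshev's inequality, $|\Phi_i(V')-\Phi_i(V)/2|\le2\epsilon$ on the whole fixed set, except with probability $\epsilon^{3/4}$. Doubling the estimates gives error at most $6\epsilon$ with probability at least $3/5$. ∎

**Remark 1.** The main theorem of [4] states an iteration count of $O(\sqrt{\Delta V(\Phi_i-V_{\min})}/\epsilon)$. We compare with its worst case, $O(\Delta V/\epsilon)$, because the finer expression cannot hold for all games. For small $\epsilon$, the $[0,1]$-valued games $x_2(1/2+cx_1)$ with $c\in\{4\epsilon,10\epsilon\}$ have $\Phi_1\in\{2\epsilon,5\epsilon\}$. Their oracles are $O(\epsilon)$ apart, so distinguishing them takes $\Omega(1/\epsilon)$ queries.

## 8 Related Work

Castro et al. [3] analyzed sampling for Shapley values. Later estimators share each evaluation among all players; see Li, Yu and Low [12] for a recent treatment. Heese et al. [13] use Shapley values to explain quantum circuits. The closest work to ours is that of Burge et al. [4], whose problem and oracle we adopt. Their algorithm rests on quantum mean estimation [14] and has been applied to graph neural networks [15]. For one player and a digital oracle, the estimator of Kothari and O'Donnell [16] replaces the range by a standard deviation.

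Reading many numbers from one linear phase is due to Jordan [8]. Gilyén, Arunachalam and Wiebe [17] combined it with high-order differentiation, and Cornelissen, Hamoudi and Jerbi [5] applied it to vector means. Both obtain a square-root dependence on the dimension, which is necessary in their general settings. Theorem 1 is essentially their method with a compactly supported window. Zhang and Shao [18] avoid the square root given oracle access at complex arguments. We use complex arguments only in the analysis. Jiang et al. [19] estimate all marginals of a submodular function by repeatedly sampling a phase state, with logarithmic dependence on $n$. They also screen coordinates with a test that never fires on a null player, an idea familiar from junta learning [20].

Several of our tools have classical origins. Isolating the linear part of a function by a signed combination of noise operators comes from Pisier's bound on the Rademacher projection [21]. Our test games are modelled on Bourgain's example for that bound [22]. The window uses Ingham's product of sinc functions [23], and window states are standard in phase estimation [24]. The lower bound combines a purified random oracle, as in Zhandry [25], with the Donoho–Stark uncertainty principle [26]. Bandwidth arguments of a similar kind appear in quantum metrology [27].

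## 9 Conclusion

We have determined the quantum query complexity of Shapley value estimation for every number of requested players and every accuracy up to $1/16$. A full explanation costs at most a factor $O(\log(1/\epsilon)\log\log(1/\epsilon))$ more than a single value, and this factor is attained for large games.

Our results count queries in the worst case, and we have not optimized constants or gate counts. The hard games are not monotone, so the optimal rate for monotone games, and for weighted voting games in particular, is not settled here.

## Appendix A: Construction of the Window

We prove Lemma 2. Put $w=2e/K$, so that $w\sum_{j\le m}1/j=\epsilon/2$. Add independent centered uniform variables, three of half-width $\epsilon/6$ and one of half-width $w/j$ for each $j\le m$. The sum has a continuous density $\rho$ supported on $[-\epsilon,\epsilon]$. With $\operatorname{sinc}t=\sin(t)/t$, its characteristic function is

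$$
\chi(z)=\operatorname{sinc}^3(\epsilon z/6)\,G(z),\qquad G(z)=\prod_{j=1}^m\operatorname{sinc}(wz/j).
$$

Let $\alpha$ be the normalization of $(\chi(z))_{z\in\mathbb Z}$. Then $\psi$ is proportional to $\rho$ on $[-\pi,\pi]$, so it has the required support.

By Parseval and Cauchy–Schwarz, $\sum_z\chi(z)^2=2\pi\int\rho^2\ge\pi/\epsilon$. Hence

$$
\alpha_z^2\le\epsilon\operatorname{sinc}^6(\epsilon z/6)\,G(z)^2 .
$$

Since $|\operatorname{sinc}t|\le\min\{1,1/|t|\}$,

$$
\sum_z\epsilon\,z^{2j}\operatorname{sinc}^6(\epsilon z/6)=O(\epsilon^{-2j})\qquad(j=1,2). \tag{5}
$$

Let $r=\min\{m,\lfloor2|z|/K\rfloor\}$, so that $r\le w|z|/e$. The first $r$ factors of $G$ give $|G(z)|\le r!/(w|z|)^r\le e^{-r}$. Thus $G^2\le1$ everywhere, $G^2\le e^{-2m}$ for $|z|>R$, and $G^2\le e^{2-4|z|/K}$ for $|z|\le R$. Combined with (5), these are the three bounds in (2). ∎

## Appendix B: Error and Mass of the Tilted Functionals

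We prove Lemma 4. The interpolation formula of M. Riesz states that every trigonometric polynomial $\mathcal T$ of degree at most $d$ satisfies

$$
\mathcal T'(0)=\sum_{j=1}^{2d}c_j\mathcal T(\theta_j),\qquad
\theta_j=\frac{(2j-1)\pi}{2d},\qquad
c_j=\frac{(-1)^{j+1}}{4d\sin^2(\theta_j/2)},
$$

where $\sum_j|c_j|=d$. Put $t_j=\sin\theta_j$. Then $P'(0)=\sum_jc_jP(t_j)$ for every polynomial $P$ of degree at most $d$.

Fix $p\in[e^{-2m},1/2]$. For complex $t$, define

$$
Y_i=\sin(tz_i),\qquad
q_i(t)=p+\tfrac14\big(\sqrt p\,Y_i+Y_i^2-\mathbb EY_i^2\big),\qquad
g(t)=f(q(t)).
$$

The function $g$ is entire, with values in the finite-dimensional space $L^2$ of functions of $z$. Its derivative at zero is

$$
g'(0)=\tfrac14\sqrt p\,\langle z,\nabla f(p)\rangle .
$$

Set $\tau=1/(K+sp^{-1/4})$ and $\rho=p^{1/4}/2$.

**Step 1: complex $t$.** Let $|t|\le\tau$. Then $|Y_i|\le|t||z_i|e^{|z_i|/K}$, so

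$$
\|Y_i\|_{L^4}\le s|t|\le p^{1/4}.
$$

The variables $q_i(t)-p$ are independent, and they are centered because $z_i$ is symmetric. Their $L^2$ norms are at most $\frac14(\sqrt p+\sqrt p)\le\sigma$. The terms of

$$
g(t)=\sum_Sf_S(p)\prod_{i\in S}(q_i(t)-p)
$$

are therefore orthogonal, and (1) gives $\|g(t)\|_{L^2}\le1$.

By Cauchy's estimate, the $j$th Taylor coefficient of $g$ has norm at most $\tau^{-j}$. For $|t|\le\rho\tau$, the remainder after degree $d$ thus has norm at most $\sum_{j>d}\rho^j\le\rho^d$.

**Step 2: real $t$.** Let $t\in[-\rho\tau,\rho\tau]$. Then $0\le\mathbb EY_i^2\le(s\rho\tau)^2\le p/4$ and $-p/4\le\sqrt p\,Y_i+Y_i^2\le2$. Hence $q_i(t)\in[7p/8,\,p+1/2]\subseteq[0,1]$. For each $z$, the value $g(t)$ is therefore a functional of mass one.

**Step 3: differentiation.** Take $d=\lceil4\Lambda/\ln(1/p)\rceil$, so that $\rho^d\le e^{-\Lambda}$. Since $\ln(1/p)\le2m\le\Lambda$, we also have $d\le5\Lambda/\ln(1/p)$. Consider the functional

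$$
\frac4{\rho\tau\sqrt p}\sum_jc_j\,g(\rho\tau t_j).
$$

By Step 2, its mass is at most

$$
M(p):=\frac{4d}{\rho\tau\sqrt p}\le\frac{40\Lambda}{\ln(1/p)}\Big(\frac K{p^{3/4}}+\frac sp\Big).
$$

The rule is exact on the Taylor polynomial of degree $d$. By Step 1, the functional is within $M(p)e^{-\Lambda}$ of $\langle z,\nabla f(p)\rangle$ in $L^2$.

**Step 4: integration.** The function $p^{-3/4}/\ln(1/p)$ is integrable on $(0,1/2]$, and

$$
\int_{e^{-2m}}^{1/2}\frac{dp}{p\ln(1/p)}=\ln(2m)-\ln\ln2\le2\ln(2m).
$$

Thus $\int_{e^{-2m}}^{1/2} M(p)\,dp=O(\Lambda(K+s\ln(2m)))$. For $p>1/2$, apply the same construction to the game $x\mapsto-V(\mathbf 1-x)$, whose extension has gradient $\nabla f(p)$ at $1-p$. Let $\tilde u_z$ be the integral of these functionals over $J$. The triangle inequality gives both the mass bound and the error bound. ∎

## Appendix C: Construction of the Test Games

We prove Lemma 5. For odd $d$, let $P_d$ be the polynomial defined by $P_d(\sin\theta)=\sin(d\theta)$. Up to sign, it is the Chebyshev polynomial $T_d$.

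For $1\le r\le h/2$, let $d_r$ be the largest odd integer not exceeding $\min\{\sqrt r,\ell/\ln(9h/r)\}$. This minimum is at least one, so $d_r$ is at least a third of it. Let $r(x)$ count the nonzero coordinates of $y$. Define

$$
g_b(x)=P_{d_r}\big(\langle b,y\rangle/r\big)\quad\text{if }1\le r=r(x)\le h/2,
$$

and $g_b(x)=0$ otherwise. Since $|\langle b,y\rangle|\le r$, we have $|g_b|\le1$.

**The vectors.** Fix $r$. Write $P_{d_r}(t)=\sum_jc_jt^j$, $\lambda=\sqrt{h/r}$ and $\Gamma_r=\sum_j|c_j|\lambda^j$. Induction on the recurrence $T_{d+1}=2tT_d-T_{d-1}$ gives

$$
\Gamma_r\le(3\lambda)^{d_r}=(9h/r)^{d_r/2}\le e^{\ell/2}.
$$

Use one orthogonal block for each pair $(r,j)$. In that block, let $\phi(x)$ and $\xi_b$ be, respectively,

$$
1_{r(x)=r}\sqrt{|c_j|\lambda^j/\Gamma_r}\,\Big(\frac y{\sqrt r}\Big)^{\otimes j}
\qquad\text{and}\qquad
\operatorname{sgn}(c_j)\sqrt{|c_j|\lambda^j\Gamma_r}\,\Big(\frac b{\sqrt h}\Big)^{\otimes j}.
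$$

Then $\langle\xi_b,\phi(x)\rangle=g_b(x)$, $\|\phi(x)\|_2\le1$ and $\|\xi_b\|_2^2=\sum_r\Gamma_r^2\le he^\ell$.

**The Shapley values.** By (1), $D_i(V)=\int_0^1\sigma^{-2}\,\mathbb E_p[Vy_i]\,dp$. Under $\mathbb E_p$, the $y_i$ are independent, identically distributed and symmetric. Each is nonzero with probability $2\sigma^2$. Sign changes and permutations of the coordinates show that $D(g_b)=\beta b$ for a number $\beta$ independent of $b$.

Conditioning on $r(x)$ gives

$$
\beta h=\sum_{1\le r\le h/2}\omega_r\,\mathbb E\big[W_rP_{d_r}(W_r/r)\big],\qquad
\omega_r=\int_0^1\frac{\Pr[\mathrm{Bin}(h,2\sigma^2)=r]}{\sigma^2}\,dp,
$$

where $W_r$ is a sum of $r$ independent uniform signs.

Substitute $u=2\sigma^2$ on each half of $[0,1]$. Since $|du|\le2\,dp$, the incomplete beta identity gives

$$
\omega_r\ge2\int_0^{1/2}\binom hru^{r-1}(1-u)^{h-r}\,du=\frac2r\Pr[\mathrm{Bin}(h,\tfrac12)\ge r]\ge\frac1r .
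$$

For $t=\sin\theta$ and odd $d$, the inequality $|\sin(j\theta)|\le|jt|$ gives

$$
\frac{P_d(t)}t=\sum_{|j|\le(d-1)/2}\cos(2j\theta)\ge d-\frac{d^3t^2}6 .
$$

We have $\mathbb EW_r^2=r$, $\mathbb EW_r^4\le3r^2$ and $d_r^2\le r$. Therefore

$$
\mathbb E\big[W_rP_{d_r}(W_r/r)\big]\ge d_r-\frac{d_r^3}{2r}\ge\frac{d_r}2 .
$$

It follows that $\beta h\ge\sum_rd_r/(2r)\ge B/6$. ∎

## Appendix D: The Uncertainty Bound

We prove Lemma 6. For $\theta\in\mathbb R^N$, put $V_\theta(x)=\langle\theta,\phi(x)\rangle$ and $A\theta=D(V_\theta)$. The linear map $A$ is onto $\mathbb R^h$, because $A\xi_b=\beta b$.

Let $\gamma$ be the centered Gaussian density on $\mathbb R^N$ with covariance $I/(100h)$. There are $3^h$ values of $y$, so under $\gamma$,

$$
\Pr\big[\max_x|V_\theta(x)|>1/2\big]\le2\cdot3^he^{-12.5h}<0.01 .
$$

Extend the angle of $\mathrm{Rot}(v)$ from $[-1/2,1/2]$ to a fixed smooth $2\pi$-periodic function of $v$. This defines a unitary oracle for every $\theta$. It equals $U_{V_\theta}$ with probability at least $0.99$.

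Defer all measurements. Let $|\mathrm{alg}_t(\theta)\rangle$ be the state of the algorithm after $t$ queries, and form the vector-valued function

$$
\Psi_t(\theta)=\sqrt{\gamma(\theta)}\,|\mathrm{alg}_t(\theta)\rangle ,
$$

which has $L^2$ norm one. Let $\hat\Psi_t(w)$ be its unitary Fourier transform in $\theta$. We track

$$
E_t=\|\nu\hat\Psi_t\|_{L^2},\qquad\text{where }\ \nu(w)=\max_b|\langle w,\xi_b\rangle| .
$$

The function $\nu$ is a seminorm. Gates other than queries do not change $E_t$.

**Step 1: the initial value.** The density $\|\hat\Psi_0(w)\|^2$ is Gaussian with covariance $25hI$. Under it, $\nu$ is the largest magnitude among $2^h$ centered Gaussians, each of variance at most $25h^2e^\ell$. Hence $E_0=O(h^{3/2}e^{\ell/2})$.

**Step 2: one query.** Split the state into orthogonal components according to the queried coalition $x$ and the control bit. On each component, the query multiplies by $\sum_{j\in\mathbb Z}C_je^{\mathrm ij\langle\theta,\phi(x)\rangle}$. Here the $C_j$ are the Fourier coefficients of the extended rotation, of its inverse, or of the identity. By smoothness, $\sum_j|j|\,\|C_j\|$ is at most a universal constant $C_*$.

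In the Fourier domain, the query acts on this component as the unitary

$$
(\mathcal O\hat\Psi)(w)=\sum_jC_j\,\hat\Psi(w-j\phi(x)).
$$

Since $\nu(\phi(x))=\max_b|g_b(x)|\le1$, we have $|\nu(w)-\nu(w-j\phi(x))|\le|j|$. The commutator $\nu\mathcal O-\mathcal O\nu$ therefore has norm at most $C_*$. Consequently,

$$
E_T\le E_0+C_*T .
$$

**Step 3: the final value.** Let $\Pi$ project onto the pairs of an output $\hat D$ and a point $\theta$ with $\|A\theta-\hat D\|_1\le\eta h$. Correctness gives $\|\Pi\Psi_T\|\ge\sqrt{0.99\cdot0.6}>3/4$.

Let $\Pi'$ project onto the frequencies with $\nu(w)\le M$, where $M=\beta h/(160\eta)$. We claim that $\|\Pi\Pi'\|\le1/4$.

Both projections preserve the basis states of the algorithm's registers, so fix such a state, and with it $\hat D$. Use the coordinates $(a,\theta')$, where $a=A\theta$ and $\theta'$ is the orthogonal projection of $\theta$ onto $\ker A$. Write $w=A^{\mathsf T}z+w'$ with $w'\in\ker A$. Then

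$$
\langle w,\theta\rangle=\langle z,a\rangle+\langle w',\theta'\rangle .
$$

After a Fourier transform in $\theta'$ alone, both projections act separately for each $w'$, on a copy of $L^2(\mathbb R^h)$. There, $\Pi$ restricts $a$ to an $\ell_1$ ball of radius $\eta h$. The projection $\Pi'$ restricts the conjugate variable $z$ to a set in which any two points satisfy

$$
\beta\|z-\tilde z\|_1=\max_b|\langle z-\tilde z,A\xi_b\rangle|=\nu\big(A^{\mathsf T}(z-\tilde z)\big)\le2M .
$$

That set lies in an $\ell_1$ ball of radius $2M/\beta$.

The squared Hilbert–Schmidt norm of a position restriction composed with a frequency restriction is $(2\pi)^{-h}$ times the product of the two volumes [26]. An $\ell_1$ ball of radius $\varrho$ has volume $(2\varrho)^h/h!\le(2e\varrho/h)^h$. Therefore

$$
\|\Pi\Pi'\|^2\le\Big(\frac{4e^2\eta M}{\pi\beta h}\Big)^h\le16^{-h},
$$

which proves the claim.

We conclude that

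$$
\frac34<\|\Pi\Pi'\Psi_T\|+\|(1-\Pi')\Psi_T\|\le\frac14+\frac{E_T}M .
$$

Thus $E_T\ge\beta h/(320\eta)$. Together with Steps 1 and 2, this gives $T\ge c\,\beta h/\eta-Ch^{3/2}e^{\ell/2}$. ∎
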